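\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dn}{\mathbf{d}}
\newcommand{\Hom}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Homogeneous Neural Networks with Several Dilations\\ and Hilbert's Fourteenth Problem\\ for Continuous Invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A homogeneous artificial neural network (ANN) applies a trainable network to finitely many fixed continuous features that carry a dilation symmetry. This paper determines how many linear dilations can be built into a universal approximator in this way. Suitable features always exist for two commuting dilations, and for any number of dilations that are diagonal in one basis. They may fail to exist for three commuting dilations, and for two dilations that are diagonal in different bases. The reason is a negative answer to the continuous version of Hilbert's fourteenth problem. There is a commutative two-parameter group of matrices for which no finite family of continuous invariants separates all the points that continuous invariants separate; the corresponding quotient space contains the Hilbert cube. For every one-parameter group such a finite family is shown to exist, so the number of parameters is the least possible.
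\end{abstract}

\section{Introduction}

\subsection{State of the art}
A standard way to give an ANN an exact symmetry is to compute a fixed finite list of symmetric features and to pass it to a conventional network. Polyakov \cite{Polyakov} did this for a linear dilation $\dn(s)=e^{sG}$, where all eigenvalues of $G$ have positive real parts. His features are a homogeneous norm $\|x\|_{\dn}$ and the projection $\dn(-\ln\|x\|_{\dn})x$ onto its unit sphere. The resulting ANN is homogeneous for all values of its weights, and it approximates every continuous $\dn$-homogeneous function globally \cite[Theorem 3]{Polyakov}.

A function can be homogeneous with respect to several dilations. This is observed in \cite[Section 4.2]{Polyakov} as an obstacle to the identification of $G$. It is also common in physics, where each unit of measurement contributes a scaling \cite{Villar}. One would like to build all these dilations into the network. Their quotients $\dn_i(s)\dn_1(-s)$ generate a matrix group that is in general neither compact nor reductive. This leads to a question that concerns every invariant architecture.
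\begin{quote}
\textit{Does every group of matrices have finitely many continuous invariants whose values determine the values of all its continuous invariants?}
\end{quote}

For compact groups the answer is positive by Hilbert's finiteness theorem, and Yarotsky \cite{Yarotsky} derived universal invariant ANNs from it. For real reductive algebraic groups a positive answer follows from the description of the quotient by minimal vectors \cite{RS}. Dym and Gortler \cite{DG} showed how to select a small set of separating invariants when a semialgebraic separating family is available. On the negative side, a continuous choice of orbit representatives may be impossible even for compact groups \cite{DLS}. That result excludes one construction of features and leaves the others available.

For polynomial invariants, finite generation is Hilbert's fourteenth problem. It holds for one-parameter unipotent groups \cite{Weitzenbock}. It fails in general \cite{Nagata}, and already for a commutative unipotent group with three parameters \cite{Mukai}. These counterexamples do not answer the above question. For \textit{every} matrix group, finitely many polynomial invariants determine the values of all polynomial invariants \cite[Section 2.3]{DK}. That proof rests on the Noetherian property, which continuous functions lack. We have found neither a general positive result nor a counterexample for continuous invariants in the literature.

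\subsection{Basic idea of the obstruction}
Consider the flow of a chain of integrators,
\begin{equation}\label{eq:chain}
(v,w,u)\mapsto\left(v,\;w+tv,\;u+tw+\tfrac{t^2}{2}v\right).
\end{equation}
In time $t$ it carries $(-2w/t,w,u)$ to $(-2w/t,-w,u)$. Letting $t\to\infty$, we see that every continuous invariant satisfies $h(0,w,u)=h(0,-w,u)$. Continuity thus imposes a reflection that no element of the group performs.

With one parameter, only a compact group of such hidden symmetries can appear. With two parameters there are many directions in which to go to infinity. We show that each of finitely many directions can be made to produce a prescribed affine reflection, or a prescribed collapse of an affine subspace, while the remaining directions produce nothing harmful. These operations need not commute, although the group is commutative. They are rich enough to test Diophantine equations, and hence to glue a Cantor set into the Hilbert cube. No finite list of continuous features separates the points of that cube.

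\subsection{Contributions}
\begin{itemize}
\item The above question is answered negatively for a commutative unipotent group with two parameters (Theorem \ref{thm:cube} and Corollary \ref{cor:features}). It is answered positively for all one-parameter groups (Theorem \ref{thm:one}).
\item The homogeneous universal approximation theorem is extended to two commuting dilations and to any number of simultaneously diagonal ones (Theorem \ref{thm:UAT}). It is shown to fail, for every choice of features, for certain three commuting dilations and for certain two weighted dilations. In view of Theorem \ref{thm:UAT} and \cite{Polyakov}, both numbers are minimal.
\item In these examples, depth, width and trainable features do not help. One continuous symmetric function, with values in $[0,1]$ on a compact set, has distance at least $1/2$ on that set from every continuous and exactly symmetric network composed of piecewise H\"older operations (Corollary \ref{cor:holder}).
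\end{itemize}
The negative results concern exact symmetry and uniform approximation. The dimension of the space in the counterexamples is finite, but it is not estimated here.

\subsection{Structure of the paper}
Section 2 gives the definitions and an extension lemma for invariants. Section 3 proves the positive results. The counterexamples are constructed in Section 4. Section 5 presents two explicit networks and an undecidable separation problem.

\subsection{Notation}
$\N=\{1,2,\dots\}$; $|\cdot|$ is the Euclidean norm; $e_i$ is the $i$-th coordinate vector; $t_+=\max\{t,0\}$; $\supp x=\{i:x_i\ne0\}$; $[0,1]^{\N}$ is the Hilbert cube with the product topology. The activation $\sigma\in C(\R,\R)$ is not a polynomial, and scalar functions act on vectors component-wise. By \cite{Leshno}, the networks $y\mapsto C\sigma(Ay+b)$ are dense in the continuous functions on every compact subset of $\R^m$.

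\section{Generalized Homogeneity and Invariance}

\subsection{Homogeneous functions and networks}
Let $\dn_1,\dots,\dn_k$ be linear dilations in $\R^n$. We call a dilation \textit{weighted} if its generator is diagonal in some real basis. For $\nu>0$ put
\[
\Hom_\nu=\{h\in C(\R^n,\R):\ h(\dn_i(s)x)=e^{\nu s}h(x)\ \text{ for all } i,\,s,\,x\}.
\]
Different positive degrees reduce to a common one by rescaling the generators. We fix a $\dn_1$-homogeneous norm $\|\cdot\|_{\dn_1}$, that is, a continuous positive definite function with $\|\pm\dn_1(s)x\|_{\dn_1}=e^s\|x\|_{\dn_1}$. Its unit sphere is compact and meets every nonzero orbit of $\dn_1$.

\begin{definition}\label{def:pair}
A feature pair $(\rho,\pi)$ consists of a nonnegative $\rho\in\Hom_1$ and a bounded continuous map $\pi:\{\rho>0\}\to\R^m$, with $m$ finite, such that $\pi\circ\dn_i(s)=\pi$ for all $i,s$. The associated homogeneous ANN is
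\begin{equation}\label{eq:hANN}
h_\epsilon(x)=\rho(x)^\nu\,C\sigma(A\pi(x)+b),
\end{equation}
with $h_\epsilon=0$ where $\rho=0$. The pair is universal for $\Hom_\nu$ if for all $h\in\Hom_\nu$ and $\epsilon>0$ there are $A,b,C$ such that
\begin{equation}\label{eq:error}
|h(x)-h_\epsilon(x)|\le\epsilon\|x\|_{\dn_1}^\nu,\quad\forall x\in\R^n.
\end{equation}
\end{definition}

The network \eqref{eq:hANN} belongs to $\Hom_\nu$ for all $A,b,C$. For $k=1$, Theorem 3 of \cite{Polyakov} says that the homogeneous norm and the projection onto its sphere form a universal pair.

\subsection{Continuous invariants}
An \textit{invariant} of a matrix group will always mean a continuous real function that is constant on orbits.

\begin{definition}
A finite family $F=(F_1,\dots,F_m)$ of invariants is complete if $F(x)=F(y)$ implies $h(x)=h(y)$ for every invariant $h$.
\end{definition}

A family $F$ is complete if and only if the networks $C\sigma(AF(x)+b)$ approximate every invariant uniformly on compact sets. Indeed, if $F$ is complete and $\Omega$ is compact, then $h|_\Omega$ factors through a continuous function on $F(\Omega)$, and \cite{Leshno} applies. The converse follows by taking two-point sets.

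Let $\Phi:\R^k\to GL_n(\R)$ be a continuous homomorphism, and let $Y\subset\R^n$ be an invariant affine subspace. We call $(x,\tilde x)$ a \textit{limit pair in $Y$} if there are $x^l\in Y$ and $g^l\in\R^k$ with
\[
x^l\to x,\qquad\Phi(g^l)x^l\to\tilde x,\qquad|g^l|\to\infty .
\]
Every invariant takes equal values at the two points of a limit pair. The following lemma is a converse.

\begin{lemma}\label{lem:ext}
Let $Z\subset Y$ be closed and invariant, and let $f:Z\to[a,b]$ be continuous and constant on orbits. Suppose that every limit pair $(x,\tilde x)$ in $Y$ satisfies $x,\tilde x\in Z$ and $f(x)=f(\tilde x)$. Then $f$ extends to an invariant $Y\to[a,b]$.
\end{lemma}
\begin{proof}
Write $x\sim y$ if $x$ and $y$ lie in one orbit, or if $x,y\in Z$ and $f(x)=f(y)$. This is an equivalence relation, and $Z$ is a union of its classes. The hypothesis on limit pairs makes it closed in $Y\times Y$. Let $Y_l$ be the closed ball of radius $l$ about a fixed point of $Y$, and let $Y_0=\emptyset$. Each $Y_l/{\sim}$ is compact and Hausdorff, being the quotient of a compact Hausdorff space by a closed equivalence relation.

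Suppose that $f_l:Y_l\to[a,b]$ is continuous, is constant on classes and equals $f$ on $Y_l\cap Z$. Together, $f_l$ and $f$ define a continuous function on the compact set $Y_l\cup(Y_{l+1}\cap Z)$, which is constant on classes. It descends to a continuous function on a closed subset of $Y_{l+1}/{\sim}$. Tietze's theorem extends it and gives $f_{l+1}$. The union of the functions $f_l$ is the required invariant.
\end{proof}

\section{Universal Homogeneous ANNs}

\subsection{One-parameter groups}
The next theorem is a continuous counterpart of Weitzenb\"ock's theorem, with no restriction on the generator. The use of $SL_2$ is classical in that context. For unipotent groups, the closure of the orbit relation was studied algebraically by Dufresne and Kraft \cite{DufKraft}.

\begin{theorem}\label{thm:one}
For every $G\in\R^{n\times n}$, the group $\{e^{tG}\}_{t\in\R}$ has a complete finite family of invariants.
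\end{theorem}
\begin{proof}
\textit{Step 1: factorization of the flow.} Write $G=S+J+N$ with commuting terms, where $S$ is diagonalizable over $\R$, $J$ is semisimple with imaginary spectrum, and $N$ is nilpotent. Identify each Jordan block of $G$ with a space of binary forms, making conjugate choices for conjugate blocks. This gives a real representation $\varrho$ of $SL_2(\R)$ that commutes with $S$ and $J$ and satisfies $e^{tN}=\varrho\left(\begin{smallmatrix}1&t\\0&1\end{smallmatrix}\right)$. For $t>0$ put
\[
L_t=\varrho\left(\begin{smallmatrix}1&0\\1/t&1\end{smallmatrix}\right),\quad
t^{H}=\varrho\left(\begin{smallmatrix}t&0\\0&1/t\end{smallmatrix}\right),\quad
\Omega=\varrho\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right),\quad
D_t=e^{tS}t^H .
\]
Here $H$ is diagonalizable with integer eigenvalues, $[H,N]=2N$, $\Omega H\Omega^{-1}=-H$ and $\Omega^4=I$. Multiplication of $2\times2$ matrices gives
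\begin{equation}\label{eq:bruhat}
e^{tG}=L_t\,e^{tJ}D_t\,\Omega\,L_t,\qquad L_t\to I\ \text{ as }\ t\to+\infty.
\end{equation}

Label the joint eigenspaces of $(S,H)$ by their eigenvalues $(\mu,j)$. Let $V_-$, $V_0$, $V_+$ be the sums of those for which $(\mu,j)$ is lexicographically negative, zero or positive. As $t\to+\infty$ we have $D_t\to0$ on $V_-$ and $D_t^{-1}\to0$ on $V_+$, while $D_t=I$ on $V_0$. The projector $\Pi$ onto $V_0$ along $V_-\oplus V_+$ commutes with $J$ and $\Omega$. Define
\[
Z_+=\Omega^{-1}(V_0\oplus V_-),\qquad Z_-=V_0\oplus V_+,\qquad Z=Z_+\cup Z_- .
\]
The space $Z_+$ is the sum of the eigenspaces with $\mu<0$ and of those with $\mu=0$, $j\ge0$. The same holds for $Z_-$ with $\mu>0$ in place of $\mu<0$. Since $N$ raises $j$ by two, both spaces are invariant under the flow, and
\begin{equation}\label{eq:Pi}
\Pi e^{tG}x=e^{tJ}\Pi x,\quad\forall x\in Z .
\end{equation}
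Let $\Gamma$ be the closure of the group generated on $V_0$ by the commuting maps $\Omega$ and $e^{tJ}$. It is compact.

\textit{Step 2: every limit pair satisfies $x,\tilde x\in Z$ and $\Pi\tilde x\in\Gamma\Pi x$.} Passing to a subsequence and exchanging the two points if necessary, assume that $t_l\to+\infty$ and $e^{t_lJ}\to O$. By \eqref{eq:bruhat}, the vectors $y^l=\Omega L_{t_l}x^l$ satisfy $y^l\to\Omega x$ and $D_{t_l}y^l\to O^{-1}\tilde x$. Hence $\Omega x$ has no component in $V_+$, the vector $\tilde x$ has no component in $V_-$, and $\Pi\tilde x=O\Omega\Pi x$.

\textit{Step 3: for $x\in Z$, the value of an invariant $h$ depends only on $\Gamma\Pi x$.} Let $x\in Z_+$ and $\tilde x\in Z_-$ satisfy $\Pi\tilde x=\Omega\Pi x$. Choose $t_l\to+\infty$ with $e^{t_lJ}\to I$ and put
\[
x^l=L_{t_l}^{-1}\left(x+\Omega^{-1}D_{t_l}^{-1}(\tilde x-\Pi\tilde x)\right).
\]
Then $x^l\to x$ and $e^{t_lG}x^l\to\tilde x$, so $h(x)=h(\tilde x)$. Taking both points in $V_0$ shows that $h\circ\Omega=h$ on $V_0$. Taking one of them in $V_0$ then shows that $h=h\circ\Pi$ on $Z$. By \eqref{eq:Pi} and continuity, $h|_{V_0}$ is $\Gamma$-invariant.

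\textit{Step 4: the features.} Finitely many invariant polynomials $p_i$ separate the orbits of the compact group $\Gamma$. By \eqref{eq:Pi}, Step 2 and Lemma \ref{lem:ext}, the functions $\arctan p_i(\Pi x)$ extend from $Z$ to invariants on $\R^n$. Denote this family by $F^0$. If $Z=\R^n$, it is complete by Step 3.

Otherwise, Step 2 shows that the flow on $\R^n\setminus Z$ is proper, and hence free. Its orbit space is a manifold of dimension $n-1$. By Whitney's embedding theorem there is a bounded continuous map $E:\R^n\setminus Z\to\R^{2n}$ whose fibers are the orbits. Each of these orbits is closed in $\R^n$, again by Step 2. Lemma \ref{lem:ext} therefore gives an invariant with values in $[0,1]$ that equals $0$ on $Z$ and $1$ on a given orbit outside $Z$. A weighted sum of countably many such invariants is an invariant $\varphi\ge0$ with zero set $Z$.

Put $F=(F^0,\varphi,\varphi E)$, where $\varphi E=0$ on $Z$. If $F(x)=F(y)$, then either $x$ and $y$ lie in one orbit, or $x,y\in Z$ and $\Pi y\in\Gamma\Pi x$. By Step 3, $F$ is complete.
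\end{proof}

\subsection{Diagonal groups}
For diagonal groups the features are explicit. The argument is the standard one for torus actions, written for real exponents.

\begin{proposition}\label{prop:diag}
Let $L\subset\R^n$ be a linear subspace, and let $\mathcal A$ be a finite set of nonzero generators of the polyhedral cone $L^\perp\cap[0,\infty)^n$. The functions
\begin{equation}\label{eq:monomials}
\prod_{i\in\supp\alpha}(\eta_ix_i)_+^{\alpha_i},\qquad\alpha\in\mathcal A,\quad\eta\in\{-1,1\}^n,
\end{equation}
form a complete family for the group $\{\diag(e^{t_1},\dots,e^{t_n}):t\in L\}$.
\end{proposition}
\begin{proof}
The functions are clearly invariant. Let $I(x)$ be the union of those supports of elements of $\mathcal A$ that lie in $\supp x$. Let $x^\circ$ be obtained from $x$ by setting the coordinates outside $I(x)$ to zero.

Tucker's theorem \cite{Tucker} says that a subspace and its orthogonal complement contain nonnegative vectors whose sum is strictly positive. Apply it to the projection of $L$ onto the coordinates in $\supp x$. It gives $t\in L$ that vanishes on $I(x)$ and is positive on $\supp x\setminus I(x)$. Thus $x^\circ$ lies in the closure of the orbit of $x$.

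If the functions \eqref{eq:monomials} agree at $x$ and $y$, then $I(x)=I(y)=:I$, and the signs of $x$ and $y$ agree on $I$. Moreover, $(\ln(y_i/x_i))_{i\in I}$ is orthogonal to all $\alpha\in\mathcal A$ supported in $I$. These vectors span $L^\perp\cap\R^I$, because that space contains a vector that is positive on $I$. So $(\ln(y_i/x_i))_{i\in I}$ is the projection of an element of $L$, and $x^\circ,y^\circ$ lie in one orbit.
\end{proof}

\subsection{Universal approximation theorem for several dilations}

\begin{theorem}\label{thm:UAT}
Let $\dn_1,\dots,\dn_k$ be linear dilations in $\R^n$. Suppose that either $k=2$ and the dilations commute, or all of them are diagonal in one real basis. Then there is a feature pair that is universal for $\Hom_\nu$ for every $\nu>0$.
\end{theorem}
\begin{proof}
The matrices $\dn_i(s)\dn_1(-s)$ generate a group that commutes with $\dn_1$, and $\Hom_\nu$ consists of its $\dn_1$-homogeneous invariants of degree $\nu$. By Theorem \ref{thm:one} or Proposition \ref{prop:diag}, this group has a complete finite family $F$.

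Let $S$ be the unit sphere of $\|\cdot\|_{\dn_1}$. Choose a sequence $(h_l)$ that is dense in $\Hom_1$ for the uniform norm on $S$, and put
\[
\rho=\sum_{l=1}^\infty\frac{2^{-l}\,|h_l|}{1+\max_S|h_l|},\qquad
\pi(x)=\arctan F\bigl(\dn_1(-\ln\rho(x))x\bigr).
\]
This is a feature pair. Let $h\in\Hom_\nu$. Since $|h|^{1/\nu}\in\Hom_1$ and $F$ is complete,
\begin{equation}\label{eq:twopoint}
\rho(x)=0\ \Rightarrow\ h(x)=0,\qquad
\pi(x)=\pi(y)\ \Rightarrow\ \frac{h(x)}{\rho(x)^\nu}=\frac{h(y)}{\rho(y)^\nu}.
\end{equation}
The functions $\rho^\nu\cdot(g\circ\pi)$ with $g\in C(\R^m,\R)$ form a sublattice of $C(S,\R)$. By \eqref{eq:twopoint}, for any two points of $S$ one of these functions agrees with $h$ at both. The lattice form of the Stone--Weierstrass theorem \cite{Stone} states that $h$ then belongs to the closure of the sublattice. Approximating $g$ by $C\sigma(A\,\cdot+b)$ on the bounded range of $\pi$, we obtain \eqref{eq:error} on $S$. Both sides of \eqref{eq:error} are $\dn_1$-homogeneous of degree $\nu$, so it holds on $\R^n$.
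\end{proof}

\section{Symmetries without a Universal ANN}

\subsection{Folds}
We say that a function $f$ \textit{respects} a set of pairs if $f(x)=f(y)$ for each pair $(x,y)$ in the set.

\begin{definition}
A fold in an affine space $W$ is a set of pairs
\[
R=\{(m-a,\,m+a):\ m\in M,\ a\in E\},
\]
where $M\subset W$ is an affine subspace, called the mirror, and $E$ is a linear space of translations of $W$.
\end{definition}

Two kinds of folds will be used. The graph of an affine involution is a fold: $M$ is its fixed set and $E$ is the $(-1)$-eigenspace of its linear part. If $\ell$ is an affine function on an affine subspace $M$, then the pairs of points of $M$ with equal values of $\ell$ form a fold with mirror $M$.

We use the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Matiyasevich} in the following form: every recursively enumerable subset of $\Z^3$ is a coordinate projection of the set of integer zeros of a polynomial with integer coefficients.

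\begin{lemma}\label{lem:folds}
Let $\Sigma\subset\Q^2$ be recursively enumerable. There are a space $W=\R^q$, folds $R_1,\dots,R_r$ in $W$ with pairwise disjoint mirrors, and an injective affine map $\kappa:\R\to W$, all defined over $\Q$, such that:
\begin{itemize}
\item[1)] if $F\in C(W,\R)$ respects the folds, then $F\circ\kappa$ respects $\Sigma$;
\item[2)] every bounded $f\in C(\R,\R)$ that respects $\Sigma$ equals $F\circ\kappa$ for a bounded $F\in C(W,\R)$ that respects the folds.
\end{itemize}
\end{lemma}
\begin{proof}
We may add all pairs $(x,x)$, $x\in\Q$, to $\Sigma$. Apply the above theorem to
\[
\{(a,b,c)\in\Z^3:\ c>0,\ (a/c,\,b/c)\in\Sigma\}.
\]
Introduce an integer unknown for the constant $1$ and for each intermediate result in the evaluation of the polynomial. The Diophantine equation becomes a system of affine equations and of equations $z_k=z_iz_j$. Append two real unknowns $x,y$ and the equations $a=cx$, $b=cy$. For each integer unknown append also the equation $z_i=z_i\cdot1$.

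Let $z$ be the vector of all unknowns, and let $X$ be the real affine space defined by the affine equations. These equations do not involve $x$ or $y$. Then $\Sigma$ is the $(x,y)$-projection of a set of the form
\[
T=\{z\in X:\ z_{i(\beta)}\in\Z\ \text{ and }\ z_{k(\beta)}=z_{i(\beta)}z_{j(\beta)},\ \ \beta=1,\dots,L\}.
\]

Let $W=X\times\R\times\R^L\times\R^L$, with points $(z,\delta,\mu,\eta)$. Consider the affine involutions
\[
\begin{aligned}
I_0(z,\delta,\mu,\eta)&=(z,-\delta,-\mu,-\eta),\\
I_\beta(z,\delta,\mu,\eta)&=(z,-\delta,\;e_\beta-\mu,\;z_{j(\beta)}e_\beta-\eta),\qquad\beta=1,\dots,L,
\end{aligned}
\]
and the affine embeddings $X\to W$ given by
\[
\theta_0(z)=(z,1,0,0),\qquad
\theta_1(z)=\bigl(z,-1,(z_{i(\beta)})_\beta,(z_{k(\beta)})_\beta\bigr).
\]
Our folds are the graphs of $I_0,\dots,I_L$, the pairs in $\theta_0(X)$ with equal $x$, and the pairs in $\theta_1(X)$ with equal $y$. The first $L+1$ mirrors have $\delta=0$ and, respectively, $\mu=0,e_1/2,\dots,e_L/2$. The last two have $\delta=1$ and $\delta=-1$. So the mirrors are pairwise disjoint. Let $\kappa(x)=\theta_0(z)$, where the coordinates of $z\in X$ other than $x$ are fixed rational numbers.

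1) If $F$ respects the folds, then $F(\theta_0(z))=f_0(x)$ and $F(\theta_1(z))=f_1(y)$ with $f_0=F\circ\kappa$ and $f_1$ continuous. The map $I_\beta I_0$ adds $(e_\beta,z_{j(\beta)}e_\beta)$ to $(\mu,\eta)$. Hence for $z\in T$ we have
\[
\theta_1(z)=\prod_{\beta=1}^L(I_\beta I_0)^{z_{i(\beta)}}\;I_0\,\theta_0(z).
\]
Thus $f_0(x)=f_1(y)$ for all $(x,y)\in\Sigma$. The diagonal pairs and continuity give $f_0=f_1$, so $f_0$ respects $\Sigma$.

2) The continuous map
\[
\Psi(z,\delta,\mu,\eta)=\Bigl(z,\ (\cos2\pi\mu_\beta)_\beta,\ \bigl((\eta_\beta-\mu_\beta z_{j(\beta)})^2\bigr)_\beta\Bigr)\in X\times\R^{2L}
\]
is unchanged by $I_0,\dots,I_L$. The sets $\Psi(\theta_0(X))$ and $\Psi(\theta_1(X))$ are closed, since they are graphs of continuous maps on $X$. They meet exactly over $T$. Define $g=f(x)$ on the first graph and $g=f(y)$ on the second. The two definitions agree over $T$, because $f$ respects $\Sigma$. Extend $g$ to a bounded continuous function by Tietze's theorem. Then $F=g\circ\Psi$ respects all the folds, and $F\circ\kappa=f$.
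\end{proof}

From now on we write the folds as $R_j=\{(m-a,m+a):m\in M_j,\ a\in E_j\}$, where
\[
M_j=\{w\in W:\ B_jw+c_j=0\}
\]
and $B_j:W\to U_j$ is a linear map into a finite-dimensional space.

The vector spaces constructed below have coordinates $\lambda\in\R$, $w\in W$ and $v=(v_1,\dots,v_r)\in E_1\times\dots\times E_r$, together with some auxiliary coordinates. Let $\iota(w)$ be the point with $\lambda=1$, the given $w$, and all other coordinates zero. For a pair $(x,\tilde x)$, a bar denotes the midpoint; for example, $\bar w=(w+\tilde w)/2$.

\begin{definition}
A linear action of $\R^k$ on such a space realizes the folds if:
\begin{itemize}
\item[(a)] $\lambda$ and $v$ are invariant, and $w$ is invariant on $\{v=0\}$;
\item[(b)] every limit pair in $\{\lambda=1\}$ has $v=0$, and either $\tilde w=w$ or $(w,\tilde w)\in R_i$ for some $i$;
\item[(c)] if $(w,\tilde w)\in R_i$, then $(\iota(w),\iota(\tilde w))$ is a limit pair in $\{\lambda=1\}$.
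\end{itemize}
\end{definition}

\subsection{Realization by a two-parameter group}

\begin{proposition}\label{prop:two}
Any finite family of folds with pairwise disjoint mirrors is realized by a unipotent linear action of $\R^2$.
\end{proposition}
\begin{proof}
A point of the space is $x=(\lambda,w,(P_j,Q_j,u_j)_{j=1}^r)$. Here $P_j$ is an $E_j$-valued polynomial of degree at most $5$ in a variable $\tau$, $Q_j$ is a $U_j$-valued polynomial of degree at most $2$, and $u_j\in U_j$. The coordinate $v_j$ is the constant $P_j^{(5)}$. For $(s,t)\in\R^2$ put $\alpha_j=s-jt$, and define $\tilde x=\Phi(s,t)x$ by
\begin{equation}\label{eq:action2}
\begin{gathered}
\tilde\lambda=\lambda,\qquad\tilde P_j(\tau)=P_j(\tau+\alpha_j),\qquad\tilde Q_j(\tau)=Q_j(\tau+\alpha_j),\\
\tilde w=w+t\sum_{j=1}^rv_j,\qquad
\tilde u_j=u_j+t\,(B_j\bar w+\lambda c_j)+\int_0^{\alpha_j}Q_j(\tau)\,d\tau .
\end{gathered}
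\end{equation}
The $v_j$ are unchanged, and $t\bar w=\int_0^t(w+\tau\sum_jv_j)\,d\tau$. The group law therefore follows from the additivity of integrals. The action is linear in $x$ and polynomial in $(s,t)$, so it is unipotent. Property (a) is clear.

\textit{Property (b).} Let $x$ and $\tilde x=\Phi(s,t)x$ lie in a fixed bounded subset of $\{\lambda=1\}$. Below, $c$ denotes constants that depend on this subset but not on $(s,t)$.

By Hermite interpolation, for a polynomial $P$ of degree at most $5$, the quantity $\alpha^5P^{(5)}$ is a fixed linear combination of $\alpha^iP^{(i)}(0)$ and $\alpha^iP^{(i)}(\alpha)$, $i=0,1,2$. The derivatives of $P_j$ at $0$ and at $\alpha_j$ are coordinates of $x$ and of $\tilde x$. So they are bounded, and
\begin{equation}\label{eq:v}
|v_j|\le c\,(1+|\alpha_j|)^{-3}.
\end{equation}
For a polynomial $Q$ of degree at most $2$ we have
\[
\int_0^\alpha Q\,d\tau=\tfrac{\alpha}{2}\bigl(Q(0)+Q(\alpha)\bigr)+\tfrac{\alpha^2}{12}\bigl(Q'(0)-Q'(\alpha)\bigr).
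\]
The last equation of \eqref{eq:action2} then gives
\begin{equation}\label{eq:test}
|t|\,|B_j\bar w+c_j|\le c\,(1+|\alpha_j|)^{2}.
\end{equation}
Multiplying the square of \eqref{eq:v} by the cube of \eqref{eq:test} eliminates $\alpha_j$:
\begin{equation}\label{eq:key}
|t|\;|tv_j|^2\;|B_j\bar w+c_j|^3\le c .
\end{equation}

Now consider a limit pair $(x,\tilde x)$, with sequences $x^l$ and $(s_l,t_l)$. After passing to a subsequence there are two cases.

If $t_l$ is bounded, then $|s_l-jt_l|\to\infty$ for all $j$. By \eqref{eq:v}, $v=0$ and $\tilde w=w$.

If $|t_l|\to\infty$, then \eqref{eq:key} gives $t_lv_j^l\to0$ for each $j$ with $\bar w\notin M_j$. If $\bar w$ lies on no mirror, then again $v=0$ and $\tilde w=w$. Otherwise it lies on exactly one mirror $M_i$, and $t_lv_i^l\to\tilde w-w$. In this case $v=0$ and $\tilde w-w\in E_i$, so $(w,\tilde w)\in R_i$.

\textit{Property (c).} Let $m\in M_i$ and $a\in E_i$. Take $s=it$ with $t>0$, so that $\alpha_i=0$ and $\alpha_j=(i-j)t$. Let $x^t$ have the coordinates
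\[
\lambda=1,\qquad w=m-a,\qquad P_i(\tau)=\frac{2a}{t}\,\frac{\tau^5}{5!},
\]
\[
Q_j(\tau)=-\frac{6t\,\tau(\alpha_j-\tau)}{\alpha_j^3}\,(B_jm+c_j),\quad j\ne i,
\]
and let its other coordinates be zero. Then $\tilde w=m+a$ and $\bar w=m$. For $j\neq i$ the integral of $Q_j$ in \eqref{eq:action2} equals $-t(B_jm+c_j)$. Also $B_im+c_i=0$. Hence $\tilde u_j=0$ for all $j$. All coefficients of $P_j,\tilde P_j,Q_j,\tilde Q_j$ are $O(1/t)$. Therefore $x^t\to\iota(m-a)$ and $\Phi(it,t)x^t\to\iota(m+a)$ as $t\to+\infty$.
\end{proof}

\subsection{Realization compatible with a weighted dilation}

\begin{proposition}\label{prop:weighted}
Any $r$ folds with pairwise disjoint mirrors are realized by a linear action $\Phi$ of $\R^r$ with the following property. There is a diagonal dilation $\dn_1$ with positive integer weights such that $\lambda$ has weight $r+1$ and
\begin{equation}\label{eq:normalize}
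\dn_1(s)\Phi(g)\dn_1(-s)=\Phi(e^sg_1,e^{2s}g_2,\dots,e^{rs}g_r).
\end{equation}
\end{proposition}
\begin{proof}
The auxiliary coordinates are $y_{ij},z_{ij}\in E_j$ for $i\ne j$, and $u_i\in U_i$. The following table defines a linear operator $N(g)$ and the weights of $\dn_1$.
\[
\begin{array}{c|c|c}
\text{coordinate}&\text{this coordinate of }N(g)x&\text{weight}\\ \hline
\lambda&0&r+1\\
v_j&0&r+1-j\\
w&\sum_jg_jv_j&r+1\\
y_{ij}&g_iv_j&r+1-j+i\\
z_{ij}&g_iy_{ij}&r+1-j+2i\\
u_i&g_i(B_iw+\lambda c_i)+\sum_{j\ne i}g_jB_iy_{ij}&r+1+i
\end{array}
\]
The only coordinates of $N(g')N(g)x$ that can be nonzero are
\[
z_{ij}:\ \ g_i'g_iv_j,\qquad\quad
u_i:\ \ g_i'g_iB_iv_i+\sum_{j\ne i}(g_i'g_j+g_j'g_i)B_iv_j .
\]
They are symmetric in $g,g'$, and $N(g)x$ does not depend on the coordinates $z,u$ of $x$. So the operators $N(g)$ commute, and all their triple products vanish. Put $\Phi(g)=e^{N(g)}$. Each term of the table with the factor $g_i$ raises the weight by $i$, which proves \eqref{eq:normalize}. Since $N(g)^3=0$, we have $\Phi(g)=(I-N(g)/2)^{-1}(I+N(g)/2)$. That is,
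\begin{equation}\label{eq:cayley}
\tilde x=\Phi(g)x\quad\Longleftrightarrow\quad\tilde x-x=N(g)\bar x .
\end{equation}
Property (a) is clear.

\textit{Property (b).} For a limit pair we may assume that $g^l/|g^l|\to g\ne0$. Dividing \eqref{eq:cayley} by $|g^l|$ gives $N(g)\bar x=0$. Let $g_i\ne0$. The rows $y_{ij}$ give $v_j=0$ for $j\ne i$, and then the row $w$ gives $v_i=0$. The rows $z_{ij}$ give $\bar y_{ij}=0$ for $j\ne i$, and then the row $u_i$ gives $\bar w\in M_i$. Since the mirrors are disjoint, $g_j=0$ for all $j\ne i$. For these $j$,
\[
g_j^lv_j^l=\frac{g_j^l}{g_i^l}\,\bigl(\tilde y_{ij}^{\,l}-y_{ij}^l\bigr)\to0 .
\]
Hence $\tilde w-w=\lim g_i^lv_i^l\in E_i$, and $(w,\tilde w)\in R_i$.

\textit{Property (c).} Let $m\in M_i$, $a\in E_i$ and $g=te_i$. Let $\bar x$ have $\lambda=1$, $w=m$, $v_i=2a/t$ and no other nonzero coordinates. The $w$-coordinate of $N(g)\bar x$ is $2a$, and all its other coordinates vanish. By \eqref{eq:cayley}, $\Phi(g)$ maps $\bar x-\frac12N(g)\bar x$ to $\bar x+\frac12N(g)\bar x$. These points tend to $\iota(m-a)$ and $\iota(m+a)$ as $t\to\infty$.
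\end{proof}

\subsection{Failure of universal approximation}
We consider classes $\F$ of continuous functions on $\R^n$ of three types:
\begin{itemize}
\item[(I)] all invariants of a commutative unipotent two-parameter group;
\item[(II)] $\Hom_\nu$ for three commuting linear dilations;
\item[(III)] $\Hom_\nu$ for two weighted dilations with positive integer weights.
\end{itemize}
In the two theorems below, the same dilations serve all $\nu>0$.

\begin{theorem}\label{thm:universality}
Let $\Sigma\subset\Q^2$ be recursively enumerable. For each of the types (I)--(III) there are $n$, a class $\F$ of that type, and an injective affine map $\gamma:\R\to\R^n\setminus\{0\}$ with rational coefficients, such that:
\begin{itemize}
\item[1)] $h\circ\gamma$ respects $\Sigma$ for every $h\in\F$;
\item[2)] every bounded $f\in C(\R,\R)$ that respects $\Sigma$ equals $h\circ\gamma$ for some $h\in\F$.
\end{itemize}
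\end{theorem}
\begin{proof}
Take the folds and the map $\kappa$ of Lemma \ref{lem:folds}, and put $\gamma=\iota\circ\kappa$.

For types (I) and (II), let $\Phi$ be the action of Proposition \ref{prop:two}, and put
\[
\dn_1(s)=e^sI,\qquad\dn_2(s)=e^s\Phi(s,0),\qquad\dn_3(s)=e^s\Phi(0,s).
\]
These groups commute. They are dilations, since their generators have the single eigenvalue $1$.

For type (III), take $\Phi$ and $\dn_1$ from Proposition \ref{prop:weighted}, and put
\[
\dn_2(s)=\Phi(1,\dots,1)\,\dn_1(s)\,\Phi(1,\dots,1)^{-1}.
\]
By \eqref{eq:normalize}, $\dn_2(s)\dn_1(-s)=\Phi(\xi(s))$, where $\xi(s)=(1-e^{js})_{j=1}^r$. The Jacobian of $\xi(s_1)+\dots+\xi(s_r)$ is a nonzero multiple of the Vandermonde determinant of $e^{s_1},\dots,e^{s_r}$. So the subgroup of $\R^r$ generated by the curve $\xi$ has an interior point, and it equals $\R^r$.

In both cases, $\Hom_\nu$ consists exactly of the $\Phi$-invariants that are $\dn_1$-homogeneous of degree $\nu$.

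1) Every $h\in\F$ is $\Phi$-invariant. By property (c), $h\circ\iota$ respects the folds. By Lemma \ref{lem:folds}, $h\circ\gamma$ respects $\Sigma$.

2) Lemma \ref{lem:folds} gives a bounded $F\in C(W,\R)$ that respects the folds and satisfies $F\circ\kappa=f$. By properties (a) and (b), Lemma \ref{lem:ext} applies to the function $x\mapsto F(w)$ on $Z=\{\lambda=1,\ v=0\}$. It yields a bounded invariant $\hat F$ on $Y=\{\lambda=1\}$. Let $\omega>0$ be the weight of $\lambda$ under $\dn_1$, and define
\[
h(x)=\begin{cases}
\lambda^{\nu/\omega}\,\hat F\bigl(\dn_1(-\omega^{-1}\ln\lambda)\,x\bigr),&\lambda>0,\\
0,&\lambda\le0.
\end{cases}
\]
For type (I) take, say, $\nu=1$. The function $h$ is continuous because $\hat F$ is bounded. It is $\dn_1$-homogeneous of degree $\nu$ by construction. It is $\Phi$-invariant because $\Phi$ preserves $\lambda$ and is normalized by $\dn_1$. Thus $h\in\F$ and $h\circ\gamma=f$.
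\end{proof}

It remains to choose $\Sigma$. We use a variant, with redundant digits, of Lebesgue's map from the Cantor set onto a cube (see \cite{Sagan}).

\begin{theorem}\label{thm:cube}
For each of the types (I)--(III) there are $n$, a class $\F$ of that type, a compact set $K\subset\R^n\setminus\{0\}$ of Hausdorff dimension zero, and a continuous surjection $p:K\to[0,1]^\N$ such that
\begin{equation}\label{eq:main}
\{h|_K:\ h\in\F\}=\{\varphi\circ p:\ \varphi\in C([0,1]^\N,\R)\}.
\end{equation}
\end{theorem}
\begin{proof}
Fix a computable bijection $k:\N^2\to\N$. For an array $a\in\{0,1,2,3\}^{\N\times\N}$ put
\[
c(a)=\sum_{i,j}a_{ij}\,10^{-k(i,j)^2},\qquad
p_i(a)=\frac23\sum_{j=1}^\infty a_{ij}\,3^{-j}.
\]
The map $c$ is a homeomorphism onto a compact set $K_0\subset[0,1]$. For each $l$, this set is covered by $4^l$ intervals of length $10^{-l^2}$, so it has Hausdorff dimension zero. We identify arrays with points of $K_0$. The map $p=(p_i)_{i\in\N}$ is continuous. It is onto $[0,1]^\N$, since the intervals $(d+[0,\frac32])/3$, $d=0,1,2,3$, cover $[0,\frac32]$.

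Let $\Sigma$ consist of the pairs $(c(a),c(b))$, where $a$ and $b$ have finitely many nonzero digits and $p(a)=p(b)$. It is a recursively enumerable subset of $\Q^2$.

We claim that $\Sigma$ is dense among all pairs with $p(a)=p(b)$. Take such a pair and $J\in\N$. For $i\le J$, the integers $\sum_{j\le J}a_{ij}3^{J-j}$ and $\sum_{j\le J}b_{ij}3^{J-j}$ differ by at most $3/2$, and hence by at most $1$. Replace by zero all digits with $i>J$ or $j>J$. For each $i\le J$ at which the two integers differ, put the digit $3$ at position $(i,J+1)$ of the array with the smaller integer. The resulting pair belongs to $\Sigma$, and it tends to $(a,b)$ as $J\to\infty$. This proves the claim.

Consequently, a function $f\in C(\R,\R)$ respects $\Sigma$ if and only if $f|_{K_0}$ is constant on the fibers of $p$. By compactness, this means that $f|_{K_0}=\varphi\circ p$ with $\varphi$ continuous. Each function $\varphi\circ p$ has a bounded continuous extension to $\R$. Apply Theorem \ref{thm:universality}, put $K=\gamma(K_0)$, and transfer $p$ to $K$.
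\end{proof}

Identify two points of $\R^n$ when no function of $\F$ separates them. By \eqref{eq:main}, \textit{this quotient of a finite-dimensional space contains the Hilbert cube}. In the proof of property (c) in Proposition \ref{prop:two}, the parameter $t$ can be taken to be an integer. So the theorem also holds for the invariants of the discrete group generated by the two commuting matrices $\Phi(1,0)$ and $\Phi(0,1)$.

For the corollaries, let $\F$ be any class given by Theorem \ref{thm:cube}, and fix $h_i\in\F$ with $h_i|_K=p_i$, $i\in\N$.

\begin{corollary}\label{cor:features}
For every $m\in\N$ and every $F=(F_1,\dots,F_m)$ with components in $\F$, there is $i\le m+1$ such that
\[
\sup_{x\in K}|h_i(x)-g(F(x))|\ge\tfrac12\quad\text{for every function }g:\R^m\to\R .
\]
In particular, the group of type (I) has no complete finite family of invariants. The dilations of types (II) and (III) have no universal feature pair for any $\nu>0$.
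\end{corollary}
\begin{proof}
By \eqref{eq:main}, $F|_K=\varphi\circ p$ with a continuous $\varphi:[0,1]^\N\to\R^m$. Embed $[0,1]^{m+1}$ in the Hilbert cube by appending zeros. By the Borsuk--Ulam theorem, $\varphi$ takes the same value at two points of the boundary of $[0,1]^{m+1}$ that are symmetric about its center. For some $i\le m+1$, their $i$-th coordinates are $0$ and $1$. Preimages $x,y\in K$ of these points satisfy $F(x)=F(y)$ and $|h_i(x)-h_i(y)|=1$. This proves the inequality.

Finally, every network \eqref{eq:hANN} is a function of $(\rho^\nu,\rho^\nu\pi)$. The components of this map, extended by zero to $\{\rho=0\}$, belong to $\Hom_\nu$.
\end{proof}

One could try to avoid the obstruction by letting the features depend on the target. Call a map \textit{piecewise H\"older} if its domain is a countable union of sets, on each of which the map is H\"older continuous with some positive exponent. This property is preserved by composition and by forming tuples. It holds for affine maps, products, quotients, maxima, powers and the usual activations. It also holds for homogeneous norms that are smooth away from the origin, and for their projectors. So it holds for every finite network assembled from these operations.

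\begin{corollary}\label{cor:holder}
Every piecewise H\"older function $h\in\F$ is constant on $K$. Hence $\sup_K|h_1-h|\ge\frac12$.
\end{corollary}
\begin{proof}
A H\"older image of a set of Hausdorff dimension zero has dimension zero. Thus $h(K)\subset\R$ has measure zero. By \eqref{eq:main}, $h(K)$ is a continuous image of the Hilbert cube, so it is connected. Therefore it is a point, while $h_1(K)=[0,1]$.
\end{proof}

\section{Examples}

\subsection{Example 1: A chain of integrators}
Let $\Phi(t)$ be the flow \eqref{eq:chain}, and let $\dn_1(s)=e^sI$, $\dn_2(s)=e^s\Phi(s)$. The functions $v$ and $\Delta=w^2-2uv$ are invariants of $\Phi$. For $v\ne0$ they determine the orbit. On $\{v=0\}$, every invariant is independent of $u$ and, by Section 1.2, even in $w$. So $(v,\Delta)$ is complete. The pair
\[
\rho=|v|+|\Delta|^{1/2},\qquad\pi=\left(v/\rho,\ \Delta/\rho^2\right)
\]
satisfies \eqref{eq:twopoint}, and it is therefore universal for these two dilations.

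\subsection{Example 2: Two weighted dilations in one basis}
Let $\dn_1$ and $\dn_2$ be diagonal in $\R^3$, with the weights $(1,3,2)$ and $(3,1,2)$. Proposition \ref{prop:diag} gives the six invariants $(\pm x_1)_+(\pm x_2)_+$ and $(\pm x_3)_+$. A universal pair is
\[
\rho=|x_1x_2|^{1/4}+|x_3|^{1/2},\qquad
\pi=\left(\frac{(\pm x_1)_+(\pm x_2)_+}{\rho^4},\ \frac{(\pm x_3)_+}{\rho^2}\right)\in\R^6 .
\]
Polynomial invariants do not suffice even here. They are generated by $x_1x_2$ and $x_3$, so they do not distinguish $(1,1,0)$ from $(-1,-1,0)$.

\subsection{Example 3: An undecidable separation problem}
Apply Theorem \ref{thm:universality} to the set of pairs $(2k,2k+1)$ for which the $k$-th Turing machine halts. We obtain one fixed class $\F$, of any of the three types. It separates the rational points $\gamma(2k)$ and $\gamma(2k+1)$ exactly when the $k$-th machine does not halt; in that case a bump function at $2k$ gives a separating function. So no algorithm decides, for this single symmetry, whether two rational inputs must receive equal outputs from all continuous symmetric functions.

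\section{Conclusion}
The design of \cite{Polyakov} extends, with the same global error estimate, to two commuting dilations and to dilations that are diagonal in one basis. It does not extend to three commuting dilations or to two weighted dilations in general, and no other finite choice of continuous symmetric features repairs it. The underlying fact is that complete finite families of continuous invariants exist for all one-parameter matrix groups and can fail to exist for commutative two-parameter groups.

In the counterexamples one can still impose only one of the dilations and apply \cite[Theorem 3]{Polyakov}. The other symmetries then hold approximately. By Corollary \ref{cor:holder}, a network of the usual kind must give up some exact symmetry there in order to be universal. The least dimension $n$ in which the obstruction occurs is left open.

\end{document}
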